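# Conductance Peak Distributions and Random Waves in Long Chaotic Billiards

Claude

*Autonomous unpublished manuscript*

## Abstract

The random matrix distributions of Coulomb blockade peak heights are derived from the wave equation of a clean billiard, with no disorder and no statistical hypothesis. The billiard has Neumann walls and consists of a fixed cap and a straight arm of length $t$ that carries $N$ propagating modes. The cap is assumed to defocus parallel beams and to reflect ray directions ergodically. For most positions of the leads along the arm, the partial width amplitudes become Gaussian with $J_0$ correlations, and are independent for different leads and for consecutive peaks. Almost every eigenfunction converges locally to Berry's random wave. Under one further classical condition, a flux line $\alpha$ with $2\alpha\notin\mathbb Z$ changes the distributions from orthogonal to unitary. The results hold when $N\to\infty$ and $\log t/\log N\to\infty$, so a polynomial aspect ratio suffices for any prescribed accuracy. All the classical conditions are verified for the half stadium. The case of a fixed aspect ratio remains open.

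## I. Introduction

When a quantum dot is nearly isolated from its leads, each conductance peak measures a single wavefunction at two contacts. A statistical theory of the peak heights was proposed in Ref. [1]. Alhassid and Lewenkopf [2] extended it to any number of correlated and non-equivalent channels. They obtained a Gaussian law for the partial width amplitudes, with a correlation matrix given by the Bessel function $J_0$. The predicted distributions agree with experiments on one-channel leads [3] and with computations in chaotic billiards [2,4].

The theory starts from the assumption that a chaotic wavefunction behaves as an eigenvector of a random matrix. This is a form of Berry's random wave conjecture [5], and it is the step that has lacked a proof. Quantum ergodicity [6,7] controls averages of $|\psi|^2$ over regions much larger than a wavelength, but it does not give the distribution at a contact.

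Stronger results are known in other settings. Eigenvectors of Wigner matrices are Gaussian [8], and delocalization and random matrix level statistics were recently proved for Anderson models [9]. In both cases the Hamiltonian is random. Gaussian limits have also been obtained for suitably chosen superpositions in the degenerate eigenspaces of a torus [10], and for Lagrangian states evolved by a chaotic flow [11]. We know of no corresponding published result for the eigenfunctions of a clean chaotic billiard.

In this paper we prove the distributions of Refs. [1,2], and the random wave conjecture, for billiards made of a chaotic cap and a long straight arm. The hypotheses concern only classical rays in the cap. Time-reversal symmetry is broken by an Aharonov–Bohm flux line [12]. The statistics is collected as in an experiment, over the successive resonances of one dot with fixed leads. There are two restrictions. The leads are attached to the arm, outside a small exceptional set of positions. The length of the arm must also exceed a power of the wavenumber, with an exponent that depends on the desired accuracy.

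The proof has two parts. Chaos in the cap forces almost every eigenfunction to occupy the transverse modes of the arm according to the microcanonical measure. The modes then dephase along the arm, and their sum is Gaussian. The second part follows the derandomization idea of Ref. [10].

The first part builds on the scattering approach to quantization [13] and on the relation between long necks and quantum graphs [14]. Quantum ergodicity for graphs was studied in Ref. [15], and the semiclassical scattering matrix of a cylindrical end in Ref. [16]. Here the problem is to control the billiard for many traversals of the arm, at lengths too short for the $N$ mode phases to explore their torus. We do this with a positive operator bound that involves only boundedly many phases at a time.

Section II describes the model and states the results. Section III contains the proofs. Section IV treats the stadium, and Section V discusses the scope of the results.

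## II. Conductance in a Clean Quantum Dot

### A. The dot and its leads

The cap $\Omega_0\subset\{x<0\}$ is a fixed bounded Lipschitz domain. Its boundary consists of finitely many smooth arcs and contains the *mouth* $\{0\}\times[0,\pi]$. The dot is
$$\Omega_t=\Omega_0\cup\big([0,t)\times(0,\pi)\big).$$
A fixed flux $\alpha$, in units of the flux quantum, passes through an interior point $\mathbf r_0$ of the cap. We represent it by a cut from $\mathbf r_0$ to the wall of the cap, across which wavefunctions jump by the factor $e^{2\pi i\alpha}$. The Hamiltonian $H$ is defined by the form $\int|\nabla\psi|^2$. The walls thus carry Neumann conditions, as in the billiard of Ref. [2].

Let $\psi_\lambda$ be an orthonormal eigenbasis, with eigenvalues $k_\lambda^2$ in increasing order. If $2\alpha\in\mathbb Z$ we take the basis real and set $\beta=1$. Otherwise the basis is arbitrary and $\beta=2$. We study the levels
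$$\mathcal L=\{\lambda:\ N-1<k_\lambda<N\},$$
for which the arm has $N$ propagating modes, in the limit
$$N\to\infty,\qquad \log t/\log N\to\infty. \tag{1}$$

Near the wall point $(x,0)$ we measure lengths in units of $1/k_\lambda$ and define
$$F_\lambda(x;\mathbf R)=\sqrt{\pi t}\;\psi_\lambda\big((x,0)+\mathbf R/k_\lambda\big),\qquad \mathbf R=(X,Y),\ Y\ge0 .$$
A lead with $\Lambda$ channels is specified by finite real measures $\mu_1,\dots,\mu_\Lambda$ of compact support. When it is attached at $x$, its partial amplitudes and width are
$$\gamma_{c\lambda}=\int F_\lambda(x;X,0)\,d\mu_c(X),\qquad \Gamma_\lambda=\sum_c|\gamma_{c\lambda}|^2 .$$
This includes point contacts and extended leads of a fixed width in wavelengths. For two leads at $x_l$ and $x_r$, the peak height is proportional to [1,2]
$$g_\lambda=\frac{\Gamma^l_\lambda\Gamma^r_\lambda}{\Gamma^l_\lambda+\Gamma^r_\lambda}.$$

### B. Classical dynamics

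A ray enters the cap at height $y$ and at an angle $\omega$ to the axis of the arm. Set $p=|\sin\omega|$. With respect to the measure $\cos\omega\,dy\,d\omega$, almost every ray is *regular*: it avoids $\mathbf r_0$ and the corners, and leaves the cap after finitely many transversal reflections. The exit map preserves this measure [17].

Let $p'$ be the value of $p$ at the exit, and let $\ell$ be the signed number of crossings of the cut. We use three conditions, in which $f\in L^2(0,1)$.

* **(D) Defocusing.** For almost every $\omega$, the function $y\mapsto p'$ takes each value only on a null set.
* **(E) Ergodicity.** If $f(p')=f(p)$ for almost every ray, then $f$ is constant.
* **(T) Time-reversal breaking.** If $e^{4\pi i\alpha\ell}f(p')=f(p)$ for almost every ray, then $f=0$.

The arm conserves $p$, so (E) holds whenever the billiard in $\Omega_t$ is ergodic for one $t>0$. Condition (D) holds for caps with strictly dispersing walls, since a parallel beam then leaves strictly divergent.

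We introduce the operators
$$(Q_\varphi f)(p)=\frac1{2\pi}\sum_{\sin\omega=\pm p}\int_0^\pi e^{2\pi i\varphi\ell}f(p')\,dy. \tag{2}$$
They are contractions on $L^2(0,1)$. By the equality case of the Cauchy–Schwarz inequality, (E) says that $Q_0$ fixes only constants, and (T) says that $Q_{2\alpha}$ fixes only zero.

### C. Results

**Theorem 1.** *Assume (D) and (E), and also (T) if $\beta=2$. Fix two leads, an integer $d\ge1$, and a bounded continuous function $\Phi$ of the amplitudes $\boldsymbol\gamma_\lambda=(\boldsymbol\gamma^l_\lambda,\boldsymbol\gamma^r_\lambda)$ of $d$ consecutive levels. In the limit (1),*
$$\frac1{|\mathcal L|}\sum_{\lambda\in\mathcal L}\Phi(\boldsymbol\gamma_\lambda,\dots,\boldsymbol\gamma_{\lambda+d-1})\longrightarrow \mathbb E\,\Phi \tag{3}$$
*outside a vanishing fraction of the positions $(x_l,x_r)\in(0,t)^2$. On the right the $2d$ amplitude vectors are independent centered Gaussians, real for $\beta=1$ and circular complex for $\beta=2$. Each lead has the correlation matrix*
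$$M_{cc'}=2\iint J_0(X-X')\,d\mu_c(X)\,d\mu_{c'}(X'). \tag{4}$$

Equivalently, given the cap, flux, leads, $\Phi$ and $\epsilon>0$, there is a constant $C$ with the following property. Whenever $N\ge C$ and $t\ge N^C$, the error in (3) is less than $\epsilon$ outside a fraction $\epsilon$ of the positions.

In particular, the limiting width of a lead is $\beta^{-1}\sum_c w_c^2\chi^2_{\beta,c}$. Here $w_c^2$ are the eigenvalues of $M$, and the $\chi^2_{\beta,c}$ are independent chi-square variables with $\beta$ degrees of freedom. Since $g$ is a continuous function of the widths, consecutive peak heights become independent and follow the law of Ref. [2]. For one-channel leads of unit mean width this is
$$P_{\beta=1}(g)=\sqrt{\frac2{\pi g}}\,e^{-2g},\qquad P_{\beta=2}(g)=4g\,e^{-2g}\,[K_0(2g)+K_1(2g)] .$$

**Theorem 2.** *Under the same conditions, in the limit (1), there are sets $\mathcal L'\subset\mathcal L$ with $|\mathcal L'|/|\mathcal L|\to1$ such that the following holds for every choice of $\lambda\in\mathcal L'$.*

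*(a) If $\mathbf r$ is uniform in $\Omega_t$, the field $|\Omega_t|^{1/2}\psi_\lambda(\mathbf r+\mathbf R/k_\lambda)$ converges to the centered Gaussian field with covariance $J_0(|\mathbf R-\mathbf R'|)$.*

*(b) If $x$ is uniform in $(0,t)$, the field $F_\lambda(x;\mathbf R)$ converges to the centered Gaussian field with covariance*
$$J_0(|\mathbf R-\mathbf R'|)+J_0(|\mathbf R-\mathbf R'^{*}|),\qquad (X,Y)^*=(X,-Y). \tag{5}$$

*The convergence is in distribution, for the topology of locally uniform convergence. The limits are real for $\beta=1$ and circular complex for $\beta=2$.*

## III. Derivation of the Statistical Model

The letter $C$ denotes constants independent of $N$ and $t$. We call a quantity *negligible* if it is $O(N^Ct^{-1/2})$. By (1), it still tends to zero after multiplication by any fixed power of $N$.

### A. The $R$ matrix and the good levels

The transverse modes are $\phi_0=\pi^{-1/2}$ and $\phi_m=(2/\pi)^{1/2}\cos my$. For $N-1<k<N$, the modes $m<N$ propagate, with
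$$k_m=\sqrt{k^2-m^2},\qquad v_m=\frac{dk_m}{dk}=v(m/k),\qquad v(p)=(1-p^2)^{-1/2}.$$
Let $K$ and $V$ be the corresponding diagonal matrices. The modes $m\ge N$ decay at the rates $\kappa_m=\sqrt{m^2-k^2}$.

The cap has $O(N^2)$ Neumann eigenvalues below $N^2$; with flux this follows from the diamagnetic inequality. Dirichlet–Neumann bracketing at the mouth therefore gives
$$\#\{\lambda:k_\lambda\le k\}=\frac t\pi\sum_{m<N}k_m+O(N^2).$$
We have $N^{-1}\sum_{m\le N-2}v_m\to\pi/2$ uniformly in $k$, while $\int v_{N-1}\,dk\le\sqrt{2N}$. Hence $|\mathcal L|\sim tN/2$. It also follows that a union of at most $N^C$ intervals of total length $o(1)$ contains $o(|\mathcal L|)$ levels. We call such a union *thin*.

When the arm is infinite, a bounded solution has propagating components $k_m^{-1/2}(b_me^{-ik_mx}+a_me^{ik_mx})$. The unitary scattering matrix of the cap is defined by $a=S(k)b$.

To control $S$ we use an $R$ matrix [18]. Let $H^\flat$ be the operator of the form $\int|\nabla\psi|^2$ on the cap together with the modes $m\ge N$ of the infinite arm. Continuity at the mouth is imposed only for these modes. Dropping that constraint shows that the spectrum of $H^\flat$ below $N^2$ consists of $O(N^2)$ eigenvalues.

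**Lemma 1.** *For each fixed $n_0\ge2$ there is a set $\mathcal G\subset(N-1,N)$ with thin complement, on which*

1. *$k$ is at distance at least $N^{-1/2}$ from $N-1$ and $N$;*
2. *$k^2$ is at distance at least $N^{-2}$ from the spectrum of $H^\flat$;*
3. *$|\sum n_mk_m|\ge N^{-C}$ and $|\sum n_mv_m|\ge N^{-C}$ for all integer vectors with $0<\sum|n_m|\le n_0$.*

*Proof.* The first two conditions remove a thin set. For the third, note that the functions $k_m(k)$ are linearly independent, and so are the functions $1/k_m(k)$. This is seen by continuing a linear relation to its largest branch point.

Multiply together the expressions obtained from $\sum n_mk_m$ by all sign changes of the $k_m$ that occur in it. The product is a nonzero polynomial in $k$, with integer coefficients and bounded degree. It is at least $N^{-C}$ in modulus at distance $N^{-n_0-1}$ or more from its roots. Each factor is at most $n_0N$ in modulus, so each factor is also at least $N^{-C}$ there.

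For $\sum n_mv_m=k\sum n_m/k_m$, we clear the denominators and argue in the same way. There are $O(N^{n_0})$ vectors $n$, so the removed set is thin. ∎

On $\mathcal G$ we have $k_m,\kappa_m\ge1$ and $1\le v_m\le N^{3/4}$. We call a level *good* if $k_\lambda$ is at distance more than $1/t$ from the complement of $\mathcal G$. All but $o(|\mathcal L|)$ levels are good. We may therefore increase $n_0$ whenever this is needed.

In the arm, the propagating part of $\psi_\lambda$ is
$$\sqrt{2/t}\,\sum_{m<N}q^\lambda_m\,\phi_m(y)\cos k_m(t-x). \tag{6}$$
Up to a scalar, its incoming amplitude is $b^\lambda=V^{-1/2}e^{itK}q^\lambda$, with $K$ and $V$ taken at $k_\lambda$.

**Lemma 2.** *On $\mathcal G$ we have $\|dS/dk\|\le N^C$. For a good level, the parts of $\psi_\lambda$ in the cap and in the decaying modes have negligible norm. The latter part is $O(N^Ce^{-x})$ for $x\ge1$. Up to negligible errors,*
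$$\|q^\lambda\|=1,\qquad S(k_\lambda)\,b^\lambda=e^{-2itK}b^\lambda. \tag{7}$$

*Proof.* Let $\rho$ denote restriction to the mouth, and put $\mathcal R=\rho(H^\flat-k^2)^{-1}\rho^*$. The trace inequality gives $\|\rho(H^\flat+1)^{-1/2}\|\le C$. Thus $\|\mathcal R\|\le CN^4$ and $\|d\mathcal R/dk\|\le CN^7$ on $\mathcal G$. Let $R$ be the block of $\mathcal R$ on the propagating modes.

Consider a solution $\psi$ with mode components $\psi_m(x)$. Let $\tilde\psi$ equal $\psi$ in the cap, and $\psi_m(0)e^{-\kappa_mx}$ in the modes $m\ge N$. Green's formula gives $(H^\flat-k^2)\tilde\psi=\rho^*j$, where
$$j_m=\psi_m'(0)\quad(m<N),\qquad j_m=\psi_m'(0)+\kappa_m\psi_m(0)\quad(m\ge N).$$
Hence $\rho\psi=\mathcal Rj$. For the infinite arm $j_m=0$ when $m\ge N$, and we obtain
$$S=-(1-i\tilde R)^{-1}(1+i\tilde R),\qquad \tilde R=K^{1/2}RK^{1/2}.$$
Since $\tilde R$ is Hermitian, $\|dS/dk\|\le2\|d\tilde R/dk\|\le N^C$.

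For the finite arm and $m\ge N$ we have $j_m=\kappa_m(1-\tanh\kappa_mt)\psi_m(0)=O(e^{-t})\psi_m(0)$. The propagating part of $j$ has norm at most $N\sqrt{2/t}\,\|q^\lambda\|$. It follows that $\|\rho\psi_\lambda\|$ and $\|\tilde\psi_\lambda\|$ are at most $N^Ct^{-1/2}\|q^\lambda\|$.

The function (6) has squared norm $(1+O(1/t))\|q^\lambda\|^2$. This gives the normalization and the bounds on the cap and the decaying modes. Finally, the propagating components obey the same relation as for the infinite arm, with an error $O(N^Ce^{-t})$. This gives (7). ∎

### B. Semiclassical reflection from the cap

Let $\alpha'$ be either $\alpha$ or $-\alpha$. Let $S'$ be the scattering matrix at flux $\alpha'$, and put $Q=Q_{\alpha-\alpha'}$. We identify vectors in $\mathbb C^N$ with diagonal matrices, and also with step functions on $N$ equal cells of $(0,1)$. Define
$$(T_kf)_m=\big(S'(k)^*f\,S(k)\big)_{mm}.$$
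We extend $T_k$ to $L^2(0,1)$ by first averaging over the cells. By the Schur test it is a contraction.

**Lemma 3.** *For every $f\in L^2(0,1)$,*
$$\int_{N-1}^N\|T_kf-Qf\|^2\,dk\to0. \tag{8}$$
*If (D) holds, then also*
$$\int_{N-1}^N\frac1N\sum_{m,m'}|S_{mm'}(k)|^4\,dk\to0. \tag{9}$$

*Proof.* Here the arm is infinite and $h=1/N$. We use two standard facts.

The first is waveguide scattering theory [19]. Let $H_\parallel$ be the Neumann Laplacian of the full strip. Let $J$ be a smooth cutoff that vanishes for $x<1/2$ and equals $1$ for $x>1$. The strong limits $W_\pm=\lim_{\tau\to\pm\infty}e^{i\tau H}Je^{-i\tau H_\parallel}$ exist, and are isometric on right-moving and left-moving waves respectively. The operator $\mathbf S=W_+^*W_-$ acts at each $k$ as $S(k)$. This theory uses only local compactness in the cap, so the flux line is allowed.

The second is geometrical optics [6]. Take a small bundle of rays with interior endpoints and finitely many transversal reflections at smooth wall points. At zero flux, $e^{-i\tau hH/2}$ transports a packet localized on this bundle along the rays, up to $O(h^\infty)$, and Egorov's theorem holds for it.

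It suffices to take $f\in C_c^\infty(0,1)$. Let $\hat f$ multiply mode $m$ at energy $k^2$ by $f(m/k)$. This operator commutes with $H_\parallel$, and on packets inside the strip it acts as $f(|D_y|/|D|)$, where $D=-i\nabla$.

Fix $p\in(0,1)$ such that almost all rays with $\sin\omega=\pm p$ are regular. Put $m=\lfloor Np\rfloor$ and $\xi_0=\sqrt{(N-1)^2-m^2}$. For $0\le\chi\in C_c^\infty(2,3)$, consider the incoming wave
$$u=\chi(x)\phi_m(y)e^{-i\xi_0x}=(2\pi)^{-1/2}\sum_\pm\chi(x)\,e^{-i\xi_0x\pm imy}.$$
The starting points of regular rays form an open set of full measure. Up to an arbitrarily small $L^2$ error, $u$ is thus a fixed finite sum of beams $u_j=\chi_j(x,y)e^{-i\xi_0x\pm imy}$, each carried by a small bundle of regular rays. For each beam choose a time $\tau$ at which it has returned to the interior of the arm in $x>2$.

The flux multiplies the returned beam by $e^{2\pi i\alpha\ell}$, up to $o(1)$. Indeed, at each time the zero-flux beam lies in a small disc that avoids $\mathbf r_0$. Inserting the jump factor whenever it crosses the cut gives an approximate solution with flux, and Duhamel's formula applies. Together with Egorov's theorem this gives
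$$\hat f\,e^{-i\tau hH_\alpha/2}u_j=e^{-i\tau hH_{\alpha'}/2}(A_\pm u_j)+o(1),\qquad A_\pm(x,y)=e^{2\pi i(\alpha-\alpha')\ell}f(p').$$
Here $\ell$ and $p'$ belong to the ray that starts at $(x,y)$ with transverse momentum $\pm p$.

By Cook's formula and non-stationary phase, $W_-$ acts as the identity on incoming packets in $x>2$, up to $o(1)$. The same is true of $W_+$ on outgoing packets. Hence
$$\mathbf Su_j=e^{i\tau hH_\parallel/2}e^{-i\tau hH_\alpha/2}u_j+o(1),$$
and likewise for $\mathbf S'(A_\pm u_j)$. Therefore $\mathbf S'^*\hat f\,\mathbf Su_j=A_\pm u_j+o(1)$.

We now sum over the beams and project on $\phi_m$. The terms containing $e^{\pm2imy}$ vanish by the Riemann–Lebesgue lemma. The remaining coefficient is $(2\pi)^{-1}\sum_\pm\int A_\pm\,dy=Qf(p)$, for every $x$. A Fourier transform in $x$ gives
$$\int\big|(T_kf)_m-Qf(p)\big|^2\,|\hat\chi(\xi-\xi_0)|^2\,d\xi\to0,\qquad k^2=m^2+\xi^2,$$
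where we keep only the range $N-1<k<N$. In this range $\xi-\xi_0$ is bounded. If $\chi$ has sufficiently short support, $|\hat\chi|$ is bounded below there. Since $dk\le d\xi$, dominated convergence in $p$ proves (8).

To prove (9), take $\alpha'=\alpha$ and divide $(0,1)$ into short intervals $I$. We have
$$\sum_{m'}|S_{m'm}|^4\le\sum_I\Big(\sum_{m'/N\in I}|S_{m'm}|^2\Big)^2 .$$
By (8), the upper limit of the integral in (9) is at most $\sum_I\|Q_01_I\|^2\le\int\max_I(Q_01_I)(p)\,dp$. By (D), this tends to zero as the partition is refined. ∎

### C. Averaging over mode phases

The next lemma shows that interference between different sequences of modes is small. Its use of the Poincaré inequality with fourth moments is similar to that in Ref. [20], and its conclusion is related to freeness over the diagonal [21].

**Lemma 4.** *Let $A,A'$ be $N\times N$ contractions, and put $\delta=N^{-1}\sum_{m,m'}(|A_{mm'}|^4+|A'_{mm'}|^4)$. Let $U=DA$ and $U'=DA'$, where $D=\mathrm{diag}(e^{i\theta_m})$ has independent uniform phases. Let $\mathcal TB$ be the diagonal part of $A'^*BA$. For diagonal contractions $B_1,B_2$,*
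$$\Big|\mathbb E\operatorname{Tr}(B_1^*U'^{*n}B_2U^n)-\operatorname{Tr}(B_1^*\,\mathcal T^nB_2)\Big|\le C_nN\delta^{1/4}.$$

*Proof.* Let $L_m=-i\partial/\partial\theta_m$, and let $\Pi_m$ project on mode $m$. Then
$$L_mU^n=\sum_{j=0}^{n-1}U^j\Pi_mU^{n-j}.$$
A function $F$ of mean zero on the torus satisfies $\mathbb E|F|^2\le\mathbb E|\nabla F|^2$. The same inequality applied to $|F|^2-\mathbb E|F|^2$ gives
$$\mathbb E|F|^4\le4(\mathbb E|F|^4\,\mathbb E|\nabla F|^4)^{1/2}+\mathbb E|\nabla F|^4,$$
so that $\mathbb E|F|^4\le18\,\mathbb E|\nabla F|^4$.

Put $I_n=\sum_{m,m'}\mathbb E|(U^n)_{mm'}|^4$. For $n\ge2$, the function $F=(AU^{n-1})_{mm'}$ has mean zero and the same modulus as $(U^n)_{mm'}$. By Cauchy–Schwarz,
$$|\nabla F|^4\le n^3\sum_{j=1}^{n-1}\sum_a|(U^j)_{ma}|^4\,|(U^{n-j})_{am'}|^2 .$$
Summing over $m,m'$ gives $I_n\le18n^3\sum_{1\le j<n}I_j$. Hence $I_n\le C_nN\delta$.

Next let $Z$ be a fixed matrix with $\|Z\|\le2$, and let $n\ge1$. The entries of $ZU^n$ have mean zero, so
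$$\sum_m\mathbb E|(ZU^n)_{mm}|^2\le n\sum_{j=0}^{n-1}\sum_{m,a}\mathbb E|(ZU^j)_{ma}|^2|(U^{n-j})_{am}|^2\le C_nN\delta^{1/2}. \tag{10}$$
The last step uses Cauchy–Schwarz and $\sum_{m,a}|(ZU^j)_{ma}|^4\le16N$. The same bound holds for $U'$.

Now write $U'^*B_2U=\mathcal TB_2+\Theta$. The matrix $\Theta$ does not depend on $D$, has zero diagonal, and has norm at most $2$. Also $\|\mathcal TB_2\|\le1$. By induction on $n$, it suffices to bound $\mathbb E\operatorname{Tr}(B_1^*U'^{*j}\Theta U^j)$, which vanishes for $j=0$.

For $j\ge1$ we use $\sum_m\mathbb E\,L_m\operatorname{Tr}(B_1^*U'^{*j}\Theta\Pi_mU^j)=0$. Written out, this is
$$\sum_{i=0}^{j-1}\sum_m\mathbb E\operatorname{Tr}(B_1^*U'^{*j}\Theta\,\Pi_mU^i\Pi_m\,U^{j-i})=\sum_{i=0}^{j-1}\sum_m\mathbb E\operatorname{Tr}(B_1^*U'^{*(j-i)}\,\Pi_mU'^{*i}\Theta\Pi_m\,U^j).$$
The term $i=0$ on the left is the quantity we want. The term $i=0$ on the right is zero. Every other summand is a bounded factor times $(U^i)_{mm}$ or $(U'^{*i}\Theta)_{mm}$, with $i\ge1$. By (10), these contribute at most $C_jN\delta^{1/4}$. ∎

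### D. Occupation of the modes

We return to the true eigenfunctions. Fix $0<\eta\le1$. For $k\in\mathcal G$ define the damped round-trip matrix and its Poisson kernel,
$$U=e^{2itK}e^{-2\eta V}S,\qquad G=(1-U)^{-1},\qquad \mathcal P=G(1-UU^*)G^*=1+\sum_{n\ge1}(U^n+U^{*n}).$$
The series converges uniformly, because $\|U\|\le e^{-2\eta}$.

**Lemma 5.** *Up to a negligible error, the sum over good levels satisfies*
$$\sum_{|k_\lambda-k|\le\eta/t}b^\lambda(b^\lambda)^*\le8\eta\,\mathcal P(k). \tag{11}$$

*Proof.* Put $\zeta_m=k_m+i\eta v_m/t$, and define on the arm
$$e_m=\sqrt{v_m/t}\;\phi_m(y)\,e^{i\zeta_mt}\cos\zeta_m(t-x).$$
These functions are orthogonal, and $\|e_m\|^2\le(1-e^{-4\eta v_m})/2\eta$. Let $z^\lambda_m=\int e_m\psi_\lambda$. Bessel's inequality gives
$$\sum_\lambda z^\lambda(z^\lambda)^*\le(1-UU^*)/2\eta .$$

Write $\xi=k_m(k_\lambda)$ and $\sigma=t(k_\lambda-k)$. A direct integration gives
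$$e^{i\zeta_mt}\int_0^t\cos(\xi s)\cos(\zeta_ms)\,ds=e^{i\xi t}\,\frac{e^{2i(\zeta_m-\xi)t}-1}{4i(\zeta_m-\xi)}+O(1).$$
Up to negligible errors, $t(\zeta_m-\xi)=v_m(i\eta-\sigma)$, and Lemma 2 gives $(Ub^\lambda)_m=e^{2i(\zeta_m-\xi)t}b^\lambda_m$. To the same accuracy, therefore,
$$(1-U)\,b^\lambda=2\sqrt2\,(\eta+i\sigma)\,z^\lambda .$$
We apply $G$, use $|\sigma|\le\eta$, and sum over $\lambda$. The window contains $O(N^2)$ levels, so the total error is negligible. ∎

We call $\lambda$ *admissible* if the levels $\lambda,\dots,\lambda+d-1$ are good and $t(k_{\lambda+d-1}-k_\lambda)\le N^{-7/8}$. The last condition excludes $O(tN^{7/8})$ levels, so almost all levels are admissible. Within such a block, each phase $tk_m$ varies by at most $N^{-1/8}$. Lemma 2 and the orthogonality of the eigenfunctions then give
$$\langle q^{\lambda+i},q^{\lambda+j}\rangle=\delta_{ij}+o(1),\qquad 0\le i,j<d. \tag{12}$$

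Let $d\nu=(2/\pi)\,v(p)\,dp$. This is the distribution of $p$ for a uniformly distributed direction.

**Proposition 6.** *Assume (D) and (E). For $f\in C[0,1]$ and $0\le i,j<d$,*
$$\sum_mf(m/N)\,\overline{q_m^{\lambda+i}}\,q_m^{\lambda+j}\to\delta_{ij}\int f\,d\nu \tag{13}$$
*in mean square over the admissible levels, in the limit (1). If (T) also holds, then in the same sense*
$$\sum_mf(m/N)\,q_m^{\lambda+i}q_m^{\lambda+j}\to0. \tag{14}$$

*Proof.* First take $\eta=1$ in (11). Multiplying its $m$th diagonal entry by $v_m$ and integrating over $k$ gives $\sum_{\lambda\text{ good}}|q^\lambda_m|^2\le Ct\int v_m\,dk$. Thus, for $p_0<1$,
$$\limsup\frac1{|\mathcal L|}\sum_{\lambda\text{ good}}\ \sum_{m>p_0N}|q^\lambda_m|^2\le C\,\nu([p_0,1]). \tag{15}$$
The nearly transverse modes therefore carry little weight.

Let primes refer to the flux $\alpha'$. If $\alpha'=\alpha$ we use the eigenbasis $\psi_\lambda$. If $\alpha'=-\alpha$ we use $\overline{\psi_\lambda}$, so that $q'^\lambda=\overline{q^\lambda}$. Let $B$ be a bounded piecewise continuous function on $(0,1)$, regarded also as the diagonal matrix $B(m/N)$. Lemma 5 gives
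$$\sum_{\lambda,\mu}|\langle b'^\mu,Bb^\lambda\rangle|^2\le64\eta^2\operatorname{Tr}(B^*\mathcal P'B\mathcal P)$$
up to a negligible error, where both good levels lie within $\eta/t$ of $k$.

We integrate this over $k\in\mathcal G$. Each pair from an admissible block is counted on a set of length at least $\eta/t$. Hence
$$\frac1{|\mathcal L|}\sum_{\lambda\text{ adm.}}|\langle b'^{\lambda+i},Bb^{\lambda+j}\rangle|^2\le\frac{C\eta}N\int_{\mathcal G}\operatorname{Tr}(B^*\mathcal P'B\mathcal P)\,dk+o(1), \tag{16}$$
with $C$ independent of $\eta$.

Truncate the series for $\mathcal P$ and $\mathcal P'$ at order $n_1$. This changes the normalized trace by at most $C_\eta e^{-2\eta n_1}$. The truncated trace has the form
$$\sum_nc_n(k)\exp\Big(2it\sum_mn_mk_m\Big),\qquad \sum_m|n_m|\le2n_1 .$$
By Lemma 2, the coefficients $c_n$ and their derivatives are $O(N^C)$ on $\mathcal G$.

Take $n_0\ge2n_1$. By Lemma 1, one integration by parts on each interval of $\mathcal G$ shows that the terms with $n\ne0$ have negligible integral. We may thus replace $e^{2itK}$ by the random matrix $D$ of Lemma 4, and average.

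Only terms with equally many factors $D$ and $D^*$ survive this average. We apply Lemma 4 with $A=e^{-2\eta V}S$ and $A'=e^{-2\eta V}S'$, for which $\mathcal T=T_ke^{-4\eta V}$. By (9), the integrated error is $o(N)$. By (8) and induction, $\mathcal T^nB\to Q_{(\eta)}^nB$ in mean square over $k$, where $Q_{(\eta)}=Q\,e^{-4\eta v}$. Letting $n_1\to\infty$, we find that the right side of (16) tends to
$$C\eta\,\Big[2\operatorname{Re}\big\langle B,(1-Q_{(\eta)})^{-1}B\big\rangle-\|B\|^2\Big]. \tag{17}$$

Suppose now that $B$ is orthogonal to the fixed vectors of $Q$. Since $Q$ is a contraction, $B$ lies in the closure of the range of $1-Q$. The operators $\eta(1-Q_{(\eta)})^{-1}$ are uniformly bounded, because $v\ge1$. For every $u\in L^2(0,1)$, dominated convergence gives
$$\eta(1-Q_{(\eta)})^{-1}(1-Q)u=\eta u-\eta(1-Q_{(\eta)})^{-1}Q\,(1-e^{-4\eta v})u\to0\qquad(\eta\to0).$$
Thus (17) tends to zero with $\eta$. The left side of (16) does not depend on $\eta$, so it tends to zero in the limit (1).

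To prove (13), take $\alpha'=\alpha$ and $B=1_{[0,p_0]}\,v\,(f-f_0)$, where $f_0$ is the $\nu$-average of $f$ over $[0,p_0]$. Then $\int B\,dp=0$, so (E) applies. Moreover,
$$\langle b^{\lambda+i},Bb^{\lambda+j}\rangle=\sum_{m\le p_0N}\big(f(m/N)-f_0\big)\,\overline{q_m^{\lambda+i}}\,q_m^{\lambda+j}+o(1).$$
Using (12) and (15), and letting $p_0\to1$, we obtain (13). To prove (14), take $\alpha'=-\alpha$ and $B=1_{[0,p_0]}\,vf$, and use (T) in the same way. ∎

### E. The joint distribution of the amplitudes

*Proof of Theorem 2.* By a diagonal argument there are sets $\mathcal L'$ of density one with two properties. Their members are eventually admissible for every fixed $n_0$ and $d$. Along them, (13) holds for all continuous $f$, and so does (14) when $\beta=2$. Since $\nu$ has no atoms, it follows that $\max_m|q_m^{\lambda+i}|\to0$.

Let $\lambda\in\mathcal L'$ and let $x$ be uniform in $(0,t)$. We may discard $x<\sqrt t$ and $x>t-1$, and then the decaying modes play no role. From (6), $F_{\lambda+i}(x;\mathbf R)$ is approximated by
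$$2\sum_{m<N}\epsilon_m\,q_m^{\lambda+i}\cos(p_mY)\cos\!\Big(\vartheta_m-X\sqrt{1-p_m^2}\Big), \tag{18}$$
where $p_m=m/k_\lambda$, $\vartheta_m=k_m(k_\lambda)(t-x)$, $\epsilon_0=2^{-1/2}$, and $\epsilon_m=1$ otherwise.

In (18) we have replaced $k_{\lambda+i}$ by $k_\lambda$. This changes the $m$th term by $O(N^{-1/8})|q_m^{\lambda+i}|$. Terms with different $m$ have negligible correlation in $x$, by Lemma 1. The error therefore vanishes in mean square. The same computation bounds the mean squares of all derivatives in $\mathbf R$, which gives tightness.

For $n\ne0$ of bounded order, Lemma 1 shows that the average of $\exp(i\sum n_m\vartheta_m)$ over $x$ is $O(N^C/t)$. Every fixed moment of (18) thus agrees, up to a negligible error, with the moment obtained from independent uniform phases $\vartheta_m$.

With independent phases, (18) is a sum of bounded independent terms. Their total variance is bounded, and the largest term tends to zero. The joint moments therefore converge to those of a Gaussian field. By (13), its covariance is
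$$2\delta_{ij}\int\cos(pY)\cos(pY')\cos\!\big((X-X')\sqrt{1-p^2}\big)\,d\nu(p).$$
Putting $p=\sin\omega$ shows that this is $\delta_{ij}$ times (5).

For $\beta=1$ the fields are real. For $\beta=2$, Eq. (14) shows that the covariances without complex conjugation vanish, so the fields are jointly circular. The method of moments proves (b). It also proves that the fields of $d$ consecutive levels become independent.

For a base point at height $y$, the factor $\cos(p_mY)$ in (18) becomes $\cos(my+p_mY)$. The image term in the covariance then contains $\cos(2my+p_m(Y+Y'))$. Its mean square over $y\in(0,\pi)$ is at most $C\sum_m|q_m^\lambda|^4$, which tends to zero. The same bound applies to the covariance without conjugation. The cap has a vanishing fraction of the area, and (a) follows. ∎

*Proof of Theorem 1.* Choose $x_l$ and $x_r$ independently and uniformly, and let $\Phi_\lambda$ be the summand in (3). For each $\lambda$ the fields at the two positions are independent. The amplitudes are continuous linear functionals of these fields, and (5) at $Y=Y'=0$ gives (4). Hence the position average of $\Phi_\lambda$ tends to $\mathbb E\Phi$, uniformly for $\lambda\in\mathcal L'$.

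It remains to show that the variance of (3) over the positions tends to zero. Fix $\lambda'\in\mathcal L'$ and $n_0$. By Lemma 1, each function $\sum n_mk_m(k)$ with $0<\sum|n_m|\le n_0$ has derivative at least $N^{-C}$ in modulus on every interval of $\mathcal G$. For a sufficiently large $C'$, the set of $k$ on which
$$\Big|\sum_m n_mk_m(k)+\sum_m n'_mk_m(k_{\lambda'})\Big|<N^{-C'}$$
for some nonzero $(n,n')$ of order at most $n_0$ is therefore thin. The case $n=0$ is excluded by Lemma 1 itself.

For all but a vanishing fraction of pairs $(\lambda,\lambda')$, the two families of phases in (18) thus act as independent in all moments up to order $n_0$. Since $n_0$ is arbitrary, the two blocks of fields converge jointly to independent Gaussians along a set of pairs of density one. The covariance of $\Phi_\lambda$ and $\Phi_{\lambda'}$ tends to zero along this set. Since $\Phi$ is bounded, the variance of (3) tends to zero, and Chebyshev's inequality completes the proof. ∎

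## IV. Dynamical Model: The Stadium

We now take the cap to be the half disc on the mouth, so that $\Omega_t$ is half of a Bunimovich stadium [22].

**Proposition 7.** *The half disc satisfies (D) and (E). It satisfies (T) for every interior position of the flux line, provided that $2\alpha\notin\mathbb Z$.*

*Proof.* Let a ray enter at signed distance $s\pi/2$ from the center, with $|s|<1$. All its reflections have the same signed angle of incidence, $\arcsin(s\cos\omega)$. If it leaves after $j\ge1$ reflections, then with a suitable orientation of $s$,
$$p'=\big|\sin\big(\omega-2j\arcsin(s\cos\omega)\big)\big|. \tag{19}$$
For fixed $j$ and $\omega$, each value is taken at finitely many $s$. This proves (D).

Fix $p_0=|\sin\omega_0|\in(0,1)$. Rays near $(s,\omega)=(0,\omega_0)$ have $j=1$. By (19), the map $(s,\omega)\mapsto(p,p')$ is a local diffeomorphism onto a neighborhood of $(p_0,p_0)$. A function with $f(p')=f(p)$ is therefore constant almost everywhere near $p_0$. Since $p_0$ is arbitrary, (E) follows.

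For (T), note that the angles $\pm\omega_0$ define two different radii, and at least one of them misses $\mathbf r_0$. Rays near that radius have $\ell=0$. The preceding argument then shows that $f$ is constant.

Next consider a ray that is reflected once, almost normally, at the end of the radius through $\mathbf r_0$. Together with the mouth it bounds a triangle that contains $\mathbf r_0$. Thus $\ell=\pm1$ on an open set of rays. Hence $e^{\pm4\pi i\alpha}f=f$, and $f=0$. ∎

Theorems 1 and 2 therefore hold for the half stadium at every fixed flux, in the limit (1), with no further hypothesis.

The proof is unchanged if the end wall $x=t$ carries a Dirichlet condition. The longitudinal cosines become sines, $e^{2itK}$ changes sign, and $\tanh$ becomes $\coth$. At zero flux, the two end conditions give the even and odd states of the full stadium. Theorem 2, and Theorem 1 with $d=1$, thus also hold for the full stadium in a real eigenbasis of definite left–right parity.

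## V. Connection to Experiments and Conclusions

The derivation shows what the universal distribution measures. For any cap, the moments of (18) are those of a sum with independent phases. Two leads at generic positions are then independent for a given level, but they sample the same occupation numbers $|q^\lambda_m|^2$. Their independence over a sequence of peaks, which was assumed in Ref. [2], reflects the fact that the coarse-grained occupation is the same for almost all levels. This is where chaos enters. In a rectangle, for example, a separable eigenfunction occupies one mode. Then $|F_\lambda|^2\le4$, and the Porter–Thomas law fails however long the arm is.

The flux line leaves every classical trajectory unchanged, and it acts only through the operator $Q_{2\alpha}$. In the half stadium, every fixed flux with $2\alpha\notin\mathbb Z$ gives the unitary peak distribution. This remains true when the flux line lies on the symmetry axis, although reflection combined with complex conjugation is then an antiunitary symmetry.

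The dots treated here are far more elongated than those used in experiments, and we have not estimated the exponent in the condition $t\ge N^C$. The widths are those of the weak-coupling model, in which the leads do not alter the eigenfunctions. The theorems do not cover contacts inside the cap, the crossover at vanishing flux, or a fixed aspect ratio.

Within these limits, the Gaussian law of the amplitudes, the $J_0$ correlation matrix, the independence of leads and of neighboring peaks, and the change of symmetry class all follow from the wave equation and the classical conditions (D), (E) and (T).
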